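\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}_q}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Variance Reduction via Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experience replay averages a learning rule over random batches from a buffer of stored data. Han, Dai, and Zhu model this average as a resampled $U$- or $V$-statistic and conclude that its variance is asymptotically no larger than that of the full-sample estimator. We give one short, self-contained argument for both sampling schemes. Revealing the $n$ observations one at a time shows that the estimates from two independent batches of size $k$ have correlation at most $k/n$. No limit theorem or Hoeffding decomposition is needed. The $V$-statistic theorem follows as stated, and under weaker assumptions. The $U$-statistic theorem omits a moment condition that its original proof uses. We show that the statement is false without such a condition, and prove it under a weaker one, namely that the batch variance stays bounded. Under the original moment condition, the same argument compares the variances up to $o(1/n)$.
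\end{abstract}

\section{Introduction}\label{sec:intro}

Experience replay lets a learning algorithm revisit stored observations in random batches \citep{lin1992}, and it is a standard way to stabilize reinforcement learning \citep{mnih2015}. \citet{han2025} study this effect through resampled $U$- and $V$-statistics, which correspond to batches drawn without and with replacement. Their two main theorems compare the average of $B$ estimates, each computed from $k$ observations, with a single estimate computed from all $n$ observations. When $Bk/n\to\infty$ and certain regularity conditions hold, the average has asymptotically no larger variance.

Their proof treats the two schemes separately. It uses the delta method, the variance formula of \citet{blom1976}, and multivariate extensions of central limit theorems for $U$-statistics \citep{peng2022} and $V$-statistics \citep{zhou2021} of growing order. A shorter proof can be assembled from Blom's formula and the variance drop inequality of \citet[Theorem 5.2]{hoeffding1948}, or its extension to general families of subsets by \citet[Lemma 2]{madiman2007}. The work then lies in that inequality. Hoeffding's proof is combinatorial, while Madiman and Barron use the ANOVA (Hoeffding) decomposition, which has one component for each subset of the observations. The recent finite-sample analyses of \citet{su2026} and \citet{nikoo2026} rest on the same decomposition.

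We instead bound the covariance of two batch estimates directly, using $n$ martingale increments and the inequality $2xy\le x^2+y^2$. The only property of the batch distribution that enters is that each observation is included with probability at most $k/n$. Repeated indices therefore need no special treatment in this bound, and the complete $U$- and $V$-statistics never appear.

The covariance bound is a form of the variance drop inequality, and we do not claim it as a new inequality; see also \citet{chang2024} on the maximal correlation of random subvectors. Controlling an ensemble through the correlation of two members is familiar from \citet{breiman2001}. The increments are those in the usual proof of the Efron--Stein inequality \citep[Chapter 3]{boucheron2013}, and we use them much as Llewellyn and Radhakrishnan use the chain rule to prove Shearer's inequality \citep[see][]{samotij2026}. Our contribution is the resulting direct proof of the replay theorems, together with a correction to one of them.

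The correction concerns moments. \citet{han2025} infer convergence of variances from convergence in distribution, which requires an assumption that they do not state. We prove their $V$-statistic theorem without this step. Their $U$-statistic theorem cannot be proved exactly as printed, because it has a counterexample with Bernoulli data. We prove it under a boundedness condition weaker than the convergence they use.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} states the guarantees and applies them to policy evaluation and ridge regression, and Section~\ref{sec:conclusion} closes with an open direction. The proofs are in the Appendix.

\section{Background}\label{sec:background}

\paragraph{Experience Replay.}
The buffer $\mathcal D_n=\{Z_1,\dots,Z_n\}$ holds i.i.d.\ observations with law $F_Z$. A \emph{batch} is a tuple $s=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, and $i\in s$ means that $i$ is one of its entries. Given a symmetric learning function $h_k$ with values in $\R^q$, write $H_s=h_k(Z_{i_1},\dots,Z_{i_k})$. Experience replay draws i.i.d.\ copies $S_1,\dots,S_B$ of a random batch $S$, independently of the data, and returns
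\begin{equation}\label{eq:replay}
  \hat\theta=\frac1B\sum_{b=1}^B H_{S_b}.
\end{equation}
In asymptotic statements $q$ is fixed, while $B$ and $k\le n$ depend on $n$, with $k\to\infty$.

\paragraph{Connection to Resampled Statistics.}
If $S$ is uniform over tuples with distinct entries, then \eqref{eq:replay} is the resampled $U$-statistic $\hat\theta_U$. If $S$ is uniform over all tuples, it is the resampled $V$-statistic $\hat\theta_V$. In both cases each entry of $S$ is uniform, so
\begin{equation}\label{eq:inclusion}
  \Prob(i\in S)\le k/n,\qquad i=1,\dots,n.
\end{equation}
The assumptions involve two variance components,
\[
  \zeta_{k,k}=\Var\big(h_k(Z_1,\dots,Z_k)\big),\qquad
  \zeta_{1,k}=\Var\big(\E[h_k(Z_1,\dots,Z_k)\mid Z_1]\big).
\]
Variances are covariance matrices, taken over both the data and the batches, and those appearing in a statement are understood to exist for large $n$. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean or operator norm. For symmetric matrices $M_n$, the notation $\liminf M_n\ge0$ means that the smallest eigenvalue of $M_n$ has nonnegative lower limit.

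\paragraph{Learning Target.}
Let $f$ and $g$ take values in $\R^q$ and $\R^{q\times q}$, with $A=\E[g(Z)]$ invertible. The target is $\theta=A^{-1}\E[f(Z)]$, and the learning function is
\begin{equation}\label{eq:kernel}
  h_k(z_1,\dots,z_k)=\Big[\lambda\Id+\sum_{i=1}^k g(z_i)\Big]^{-1}\sum_{i=1}^k f(z_i),
\end{equation}
where $\lambda\ge0$ is fixed. The theorems of \citet{han2025} concern $\lambda=0$, and $\lambda>0$ arises in their application to ridge regression. Our proofs of the main results do not use the particular form \eqref{eq:kernel}.

\section{Main Results}\label{sec:main}

\subsection{Theoretical Guarantees}

\paragraph{Estimators without Experience Replay.}
The baseline is $\tilde\theta_n=h_n(Z_1,\dots,Z_n)$, so that $\zeta_{k,k}=\Var(\tilde\theta_k)$. Both proofs of \citet{han2025} use the relation
\begin{equation}\label{eq:M}
  m\Var(\tilde\theta_m)\to\Sigma\quad\text{as }m\to\infty,\text{ for a finite matrix }\Sigma. \tag{M}
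\end{equation}
They deduce it from the asymptotic normality of $\tilde\theta_m$, which does not imply it. We list \eqref{eq:M} as an assumption wherever we use it, and give a sufficient condition in Appendix~\ref{app:sufficient}.

\paragraph{Estimators with Experience Replay.}
The conclusion of their two theorems is
\begin{equation}\label{eq:goal}
  \liminf_{n\to\infty}\,[\Var(\tilde\theta_n)-\Var(\hat\theta)]\ge0 .
\end{equation}
This holds as soon as $\Var(\hat\theta)\to0$. Granting \eqref{eq:M}, their calculations also give the stronger and more informative comparison
\begin{equation}\label{eq:scaled}
  \liminf_{n\to\infty}\,n\,[\Var(\tilde\theta_n)-\Var(\hat\theta)]\ge0 .
\end{equation}
We obtain both from the following finite-sample bound.

\begin{lemma}\label{lem:main}
If the batch distribution satisfies \eqref{eq:inclusion} and $\E\|H_S\|^2<\infty$, then
\[
  \Var(\hat\theta)\preceq\Big(\frac kn+\frac1B\Big)\Var(H_S).
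\]
\end{lemma}

\begin{theorem}[Variance Reduction for $U$-Statistics]\label{thm:U}
Suppose that $n/(Bk)\to0$.
\begin{enumerate}
\item[(i)] If $\frac1n\zeta_{k,k}[\zeta_{1,k}]^{-1}\to0$ and $\zeta_{k,k}=O(1)$, then $\hat\theta_U$ satisfies \eqref{eq:goal}.
\item[(ii)] If \eqref{eq:M} holds, then $\hat\theta_U$ satisfies \eqref{eq:scaled}, and hence \eqref{eq:goal}.
\end{enumerate}
\end{theorem}

\noindent
Part (i) is Theorem 1 of \citet{han2025} with the condition $\zeta_{k,k}=O(1)$ added. Their proof uses \eqref{eq:M}, which gives the stronger bound $\zeta_{k,k}=O(1/k)$. Appendix~\ref{app:counter} shows that if the added condition is deleted, the lower limit in \eqref{eq:goal} can be $-\infty$. Part (ii) shows that under \eqref{eq:M} the assumption on $\zeta_{k,k}[\zeta_{1,k}]^{-1}$ is unnecessary. That assumption forces $k=o(n)$, whereas part (ii) allows $k$ to be proportional to $n$.

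For sampling with replacement, \citet{han2025} follow \citet{zhou2021} in assuming $h_k\in\mathcal H$. This means that the second moments are bounded uniformly in $k$ and in the pattern of repeated indices: for some constant $C$,
\begin{equation}\label{eq:H}
  \E\|h_k(Z_{i_1},\dots,Z_{i_k})\|^2\le C
  \quad\text{for all $k$ and all } i_1,\dots,i_k\in\{1,\dots,k\}.
\end{equation}

\begin{theorem}[Variance Reduction for $V$-Statistics]\label{thm:V}
Suppose that $h_k\in\mathcal H$ and $n/(Bk)\to0$.
\begin{enumerate}
\item[(i)] If $k=o(n)$, then $\hat\theta_V$ satisfies \eqref{eq:goal}.
\item[(ii)] If $k=o(n^{1/3})$ and \eqref{eq:M} holds, then $\hat\theta_V$ satisfies \eqref{eq:scaled}.
\end{enumerate}
\end{theorem}

\noindent
Part (i) contains Theorem 2 of \citet{han2025} with no added assumption. Both parts relax their requirement $k=o(n^{1/4})$, and neither needs their condition $\lim k^2\zeta_{1,k}>0$.

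The inequality in \eqref{eq:scaled} cannot be made strict in either theorem. When $h_k$ is a sample mean, $\E[\hat\theta\mid\mathcal D_n]=\tilde\theta_n$, and therefore $\Var(\hat\theta)\succeq\Var(\tilde\theta_n)$.

\subsection{Applications to Machine Learning Problems}

\paragraph{Policy Evaluation.}
Least-squares temporal difference learning \citep{bradtke1996} and the continuous-time method of \citet{zhu2024} have the form \eqref{eq:kernel}, with one trajectory as each $Z_i$. They estimate the value of a state $x$ by $\Phi(x)^\top\hat\theta$, where $\Phi$ is a vector of basis functions. Whenever $\zeta_{k,k}$ is finite, Lemma~\ref{lem:main} gives
\[
  \Var\big(\Phi(x)^\top\hat\theta_U\big)\le\Big(\frac kn+\frac1B\Big)\Var\big(\Phi(x)^\top\tilde\theta_k\big).
\]
There is no restriction on $k/n$. In particular, the bound allows the ratios $0.3$, $0.5$, and $0.7$ used in the experiments of \citet{han2025}, which lie outside the regime of their theorems.

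\paragraph{Kernel Ridge Regression.}
Here $Z=(X,Y)$, $g(Z)=\phi(X)\phi(X)^\top$, and $f(Z)=\phi(X)Y$ for a fixed feature map $\phi$ into $\R^q$. Suppose that $\phi$ is bounded, $A$ is invertible, $\E Y^4<\infty$, and $\lambda>0$. The matrix inverted in \eqref{eq:kernel} is at least $\lambda\Id$, so $\|\tilde\theta_m\|\le\lambda^{-1}\sum_{i\le m}\|f(Z_i)\|$ and $\E\|\tilde\theta_m\|^4=O(m^4)$. Proposition~\ref{prop:sufficient} in Appendix~\ref{app:sufficient} then gives \eqref{eq:M}. Thus $\hat\theta_U$ satisfies \eqref{eq:scaled} whenever $k\to\infty$ and $n/(Bk)\to0$.

\section{Conclusion}\label{sec:conclusion}

The variance guarantees for experience replay follow from one fact: an observation contributes to the covariance of two batch estimates only if both batches contain it. This gives a common proof for $U$- and $V$-statistics and shows where moment assumptions enter. The guarantees say that replay loses nothing in variance to first order. It would be useful to identify conditions under which $k\Var(\tilde\theta_k)$ is substantially smaller than $n\Var(\tilde\theta_n)$ in finite samples, since Lemma~\ref{lem:main} would then give a strict improvement for large $B$.

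\begin{thebibliography}{99}

\bibitem[Blom(1976)]{blom1976}
Blom, G. 1976. Some properties of incomplete $U$-statistics. \emph{Biometrika}, 63: 573--580.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S.; Lugosi, G.; and Massart, P. 2013. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Bradtke and Barto(1996)]{bradtke1996}
Bradtke, S.~J.; and Barto, A.~G. 1996. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22: 33--57.

\bibitem[Breiman(2001)]{breiman2001}
Breiman, L. 2001. Random forests. \emph{Machine Learning}, 45: 5--32.

\bibitem[Chang and Chen(2024)]{chang2024}
Chang, Y.; and Chen, Q. 2024. On the maximal correlation of some stochastic processes. arXiv:2411.17109.

\bibitem[Han et~al.(2025)]{han2025}
Han, J.; Dai, X.; and Zhu, Y. 2025. Variance reduction via resampling and experience replay. arXiv:2502.00520.

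\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19: 293--325.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58: 13--30.

\bibitem[Lin(1992)]{lin1992}
Lin, L.-J. 1992. Self-improving reactive agents based on reinforcement learning, planning and teaching. \emph{Machine Learning}, 8: 293--321.

\bibitem[Madiman and Barron(2007)]{madiman2007}
Madiman, M.; and Barron, A. 2007. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Transactions on Information Theory}, 53: 2317--2329.

\bibitem[Mnih et~al.(2015)]{mnih2015}
Mnih, V.; et~al. 2015. Human-level control through deep reinforcement learning. \emph{Nature}, 518: 529--533.

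\bibitem[Nikoo et~al.(2026)]{nikoo2026}
Nikoo, K.; Zhang, L.; and Leung, D. 2026. Sharp upper and lower bounds on the variance of $U$-statistics. arXiv:2611.01690.

\bibitem[Peng et~al.(2022)]{peng2022}
Peng, W.; Coleman, T.; and Mentch, L. 2022. Rates of convergence for random forests via generalized $U$-statistics. \emph{Electronic Journal of Statistics}, 16: 232--292.

\bibitem[Samotij(2026)]{samotij2026}
Samotij, W. 2026. Entropy methods in combinatorics. arXiv:2607.24414.

\bibitem[Su et~al.(2026)]{su2026}
Su, Y.; Ye, M.; Wang, Y.; Guo, J.; and Liu, Y. 2026. Exact finite-sample variance decomposition of subagging: A spectral filtering perspective. arXiv:2604.10469.

\bibitem[Zhou et~al.(2021)]{zhou2021}
Zhou, Z.; Mentch, L.; and Hooker, G. 2021. $V$-statistics and variance estimation. \emph{Journal of Machine Learning Research}, 22. arXiv:1912.01089.

\bibitem[Zhu(2024)]{zhu2024}
Zhu, Y. 2024. PhiBE: A PDE-based Bellman equation for continuous time policy evaluation. arXiv preprint.

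\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:moments} explains why a moment condition is needed and how to check one. Appendix~\ref{app:proofs} contains the entire proof of Lemma~\ref{lem:main} and Theorems~\ref{thm:U} and~\ref{thm:V}. It uses nothing from Appendix~\ref{app:moments} or from the cited papers.

\section{Further Discussion on the Moment Conditions}\label{app:moments}

\subsection{A Counterexample without Bounded Variance}\label{app:counter}

\begin{proposition}\label{prop:counter}
Let $q=1$, $\lambda=0$, $Z\sim\mathrm{Bernoulli}(1/2)$, $f=1$, and $g(z)=z-\alpha$. There are an irrational $\alpha\in(0,1/2)$ and a nondecreasing sequence $k=k(n)\to\infty$ such that $\zeta_{k,k}/(n\zeta_{1,k})\to0$ and, for every choice of $B=B(n)$,
\[
  \liminf_{n\to\infty}\,[\Var(\tilde\theta_n)-\Var(\hat\theta_U)]=-\infty .
\]
\end{proposition}

\noindent
Since $\alpha$ is irrational, no sum of values of $g$ vanishes, and every variance is finite. With $B=n$, all the printed assumptions of Theorem 1 of \citet{han2025} hold.

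\begin{proof}
We use Liouville's construction to make the denominator nearly vanish at selected batch sizes. Put
\[
  k_1=4,\qquad k_{j+1}=32^{k_j},\qquad \alpha=\sum_{j\ge1}\frac1{k_j},\qquad n_j=5^{k_j}.
\]
The binary expansion of $\alpha$ is not eventually periodic, so $\alpha$ is irrational. Take $k(n)=k_j$ for $n_j\le n<n_{j+1}$, and $k(n)=1$ for $n<n_1$. With $N_m=Z_1+\dots+Z_m$, we have $\tilde\theta_m=(N_m/m-\alpha)^{-1}$.

Fix $k=k_j$ and split the series after its $j$th term. This gives $\alpha=a/k+\varepsilon$, where $a$ is odd, $1\le a<k/2$, and $0<\varepsilon<2\cdot32^{-k}$. Thus $\tilde\theta_k=-1/\varepsilon$ when $N_k=a$, and $|\tilde\theta_k|\le2k\le1/\varepsilon$ otherwise. In particular, $\zeta_{k,k}\le\varepsilon^{-2}$. Since $a<k/2$,
\[
  \Prob(N_k=a\mid Z_1=0)-\Prob(N_k=a\mid Z_1=1)
  =2^{1-k}\left[\binom{k-1}{a}-\binom{k-1}{a-1}\right]\ge2^{1-k}.
\]
It follows that
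\[
  \sqrt{\zeta_{1,k}}=\tfrac12\big|\E[\tilde\theta_k\mid Z_1=1]-\E[\tilde\theta_k\mid Z_1=0]\big|
  \ge\frac{2^{-k}}{\varepsilon}-2k\ge\frac{2^{-k-1}}{\varepsilon}.
\]
For $n_j\le n<n_{j+1}$ we obtain $\zeta_{k,k}/(n\zeta_{1,k})\le4^{k+1}/5^k$, which tends to zero.

Now take $n=n_j=5^k$. The integer $kN_n-an$ is odd, so
\[
  |N_n/n-\alpha|\ge\frac1{nk}-\varepsilon\ge\frac1{2nk},
  \qquad\text{and hence}\qquad \Var(\tilde\theta_n)\le4k^2\,25^k .
\]
Each index lies in a batch with probability $k/n$, so $\Var(\E[\hat\theta_U\mid Z_i])=(k/n)^2\zeta_{1,k}$. Bessel's inequality, proved in \eqref{eq:bessel} below, gives
\[
  \Var(\hat\theta_U)\ge\frac{k^2}{n}\zeta_{1,k}
  \ge\frac{k^2}{16}\Big(\frac{1024}{20}\Big)^{k}\ge\frac{k^2}{16}\,50^k .
\]
The difference of the two variances therefore tends to $-\infty$ along $(n_j)$.
\end{proof}

\subsection{A Sufficient Condition for (M)}\label{app:sufficient}

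\begin{proposition}\label{prop:sufficient}
Let $h_k$ be given by \eqref{eq:kernel}. Suppose that $g$ is bounded, $\E\|f(Z)\|^4<\infty$, and $\E\|\tilde\theta_m\|^4=O(m^c)$ for some $c$. Then \eqref{eq:M} holds with $\Sigma=\Var\big(A^{-1}[f(Z)-g(Z)\theta]\big)$.
\end{proposition}

\begin{proof}
Set
\[
  A_m=\frac1m\Big[\lambda\Id+\sum_{i=1}^m g(Z_i)\Big],\qquad
  e_m=\frac1m\sum_{i=1}^m[f(Z_i)-g(Z_i)\theta]-\frac{\lambda\theta}{m}.
\]
Then
\begin{equation}\label{eq:linear}
  \tilde\theta_m-\theta=A^{-1}e_m+R_m,\qquad R_m=A_m^{-1}(A-A_m)A^{-1}e_m .
\end{equation}
Since $m\Var(A^{-1}e_m)=\Sigma$, it suffices to show that $\E\|R_m\|^2=o(1/m)$.

Up to deterministic terms of order $1/m$, both $e_m$ and $A_m-A$ are averages of centered i.i.d.\ variables with finite fourth moments. Their fourth moments are therefore $O(m^{-2})$. On the event $G=\{\|A_m-A\|\le1/(2\|A^{-1}\|)\}$ we have $\|A_m^{-1}\|\le2\|A^{-1}\|$, so the Cauchy--Schwarz inequality gives $\E[\|R_m\|^2\ind_G]=O(m^{-2})$.

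An average of $m$ i.i.d.\ variables in $[-L,L]$ deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/(2L^2)}$ \citep{hoeffding1963}. Applied to the entries of $g$, this shows that $\Prob(G^c)$ is exponentially small in $m$. By the first identity in \eqref{eq:linear}, $\E\|R_m\|^4$ grows at most polynomially. Hence $\E[\|R_m\|^2\ind_{G^c}]\le(\E\|R_m\|^4\,\Prob(G^c))^{1/2}=O(m^{-2})$ as well.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:main}}

\begin{proof}
By considering $u^\top h_k$ for each $u\in\R^q$, we may assume that $h_k$ is scalar. For a fixed batch $s$ in the support of $S$, define
\[
  d_i(s)=\E[H_s\mid Z_1,\dots,Z_i]-\E[H_s\mid Z_1,\dots,Z_{i-1}],\qquad i=1,\dots,n.
\]
These increments sum to $H_s-\E H_s$. Each $d_i(s)$ is a function of $Z_1,\dots,Z_i$ with mean zero given $Z_1,\dots,Z_{i-1}$, so increments with different indices are orthogonal. Thus, for any two such batches $s$ and $t$,
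\begin{equation}\label{eq:cov}
  \Cov(H_s,H_t)=\sum_{i=1}^n\E[d_i(s)d_i(t)].
\end{equation}
If $i\notin s$, then $Z_i$ is independent of $(H_s,Z_1,\dots,Z_{i-1})$, and $d_i(s)=0$. The product $d_i(s)d_i(t)$ therefore vanishes unless $i$ lies in both batches, and so
\begin{equation}\label{eq:amgm}
  2\,d_i(s)d_i(t)\le d_i(s)^2\,\ind\{i\in t\}+d_i(t)^2\,\ind\{i\in s\}.
\end{equation}

Let $T$ be an independent copy of $S$. The conditional means $\E[H_S\mid S]$ and $\E[H_T\mid T]$ are independent, so $\Cov(H_S,H_T)$ is the average of \eqref{eq:cov} over $(S,T)$. By \eqref{eq:amgm}, \eqref{eq:inclusion}, and \eqref{eq:cov} with $s=t$,
\[
  \Cov(H_S,H_T)\le\sum_{i=1}^n\Prob(i\in T)\,\E[d_i(S)^2]
  \le\frac kn\,\E[\Var(H_S\mid S)]\le\frac kn\Var(H_S).
\]
Finally, expanding \eqref{eq:replay} gives $\Var(\hat\theta)=\frac1B\Var(H_S)+(1-\frac1B)\Cov(H_S,H_T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:U}}

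\begin{proof}
For sampling without replacement, $\Var(H_S)=\zeta_{k,k}$.

(i) For a square-integrable random vector $W$, the vectors $P_i=\E[W\mid Z_i]$ are independent and satisfy $\Cov(W,P_i)=\Var(P_i)$. This gives Bessel's inequality,
\begin{equation}\label{eq:bessel}
  \Var(W)-\sum_i\Var(P_i)=\Var\Big(W-\sum_iP_i\Big)\succeq0 .
\end{equation}
Taking $W=\tilde\theta_k$ yields $k\zeta_{1,k}\preceq\zeta_{k,k}$, and so $kq\le\tr(\zeta_{k,k}[\zeta_{1,k}]^{-1})=o(n)$. Also $1/B\le n/(Bk)\to0$. Since $\zeta_{k,k}$ is bounded, Lemma~\ref{lem:main} gives $\Var(\hat\theta_U)\to0$, which implies \eqref{eq:goal}.

(ii) By Lemma~\ref{lem:main} and \eqref{eq:M},
\[
  n\Var(\hat\theta_U)\preceq\Big(1+\frac n{Bk}\Big)k\zeta_{k,k}\longrightarrow\Sigma=\lim_{n\to\infty}n\Var(\tilde\theta_n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:V}}

\begin{proof}
A batch has at most $k$ distinct entries, and the data are i.i.d. After relabeling, \eqref{eq:H} gives $\E\|H_s\|^2\le C$ for every batch $s$.

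(i) Lemma~\ref{lem:main} gives $\Var(\hat\theta_V)\preceq(k/n+1/B)\,C\,\Id\to0$, which implies \eqref{eq:goal}.

(ii) Let $\mu=\E\tilde\theta_k$. If $s$ has distinct entries, then $H_s$ has mean $\mu$ and variance $\zeta_{k,k}$. For any other batch, $\E\|H_s-\mu\|^2\le4C$. The batch $S$ has a repeated entry with probability at most $k^2/(2n)$, so
\[
  \Var(H_S)\preceq\E\big[(H_S-\mu)(H_S-\mu)^\top\big]\preceq\zeta_{k,k}+\frac{2Ck^2}{n}\,\Id .
\]
By Lemma~\ref{lem:main}, \eqref{eq:M}, and $k^3=o(n)$,
\[
  n\Var(\hat\theta_V)\preceq\Big(1+\frac n{Bk}\Big)\Big(k\zeta_{k,k}+\frac{2Ck^3}{n}\,\Id\Big)
  \longrightarrow\Sigma=\lim_{n\to\infty}n\Var(\tilde\theta_n).\qedhere
\]
\end{proof}

\end{document}
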